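\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{exam}[defi]{Example}
\newtheorem{rem}[defi]{Remark}
\newtheorem{propo}[defi]{Proposition}
\newtheorem{theo}[defi]{Theorem}
\newtheorem{lem}[defi]{Lemma}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\mc}{\mathcal}
\newcommand{\W}{\mathrm{W}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\widetilde}
\renewcommand{\d}{\mathrm{d}}

\title{On the Noise-Uniform Stability of Underdetermined\\ Bayesian Inverse Problems with Generic Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

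\begin{document}
\maketitle

\begin{abstract}
The known general bounds on the sensitivity of a posterior to its prior blow up as the noise vanishes, and conditioning on exact data is discontinuous.
We show that generic observations remove this instability in underdetermined problems.
We consider $n$ scalar observations through a forward map with a Gaussian random part, such as randomly perturbed sensors.
This part is known to the observer, the models under comparison do not depend on it, and errors are averaged over it and over the data.
The priors may be mutually singular and need no smoothness.
We assume that they are mixtures of $s$-dimensional pieces on which the random part is nondegenerate.
For $s>n+2$, a perturbation of prior and forward map of size $\eps$, in a $2$-Wasserstein sense, changes posterior expectations of bounded Lipschitz functions by $O(\eps)$.
It changes the posterior by $O(\eps\log(1/\eps))$ in the $1$-Wasserstein distance of a bounded metric.
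Both bounds are uniform over all noise distributions, including zero noise.
For $n<s<n+2$ both errors are $O(\eps^{(s-n)/2})$.
These orders are optimal, and stability fails for $s=n$.
If the reference model satisfies the assumption for all large integers $s$ and the noise is Gaussian of level $\sigma$, we also obtain Lipschitz stability w.r.t.~arbitrary perturbed models, with a constant growing more slowly than any power of $1/\sigma$.
The results apply to Darcy flow with a positive source and sufficiently smooth Gaussian priors.
\end{abstract}

\noindent
\textbf{Mathematics Subject Classification:} 28A50, 28A80, 60B10, 62F15, 65N21

\section{Introduction}
\label{sec:intro}

A prior measure is rarely known exactly.
It is estimated, truncated or learned from examples, and in function spaces these steps typically produce a measure which is singular to the intended one.
The well-posedness theory of Bayesian inverse problems \cite{Stuart,Latz} was extended to such perturbations by Sprungk \cite{Sprungk}, who proved that the posterior depends locally Lipschitz continuously on the prior in Wasserstein distance.
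His constants contain negative powers of the evidence $Z$, as do the later ones in \cite{Garbuno,HosseiniHuang,WangGorodetsky}.
For $n$ observations with noise level $\sigma$ the evidence is typically of order $\sigma^n$, so the guarantees are lost when the data become accurate.
The examples in \cite[Remarks 9 and 18]{Sprungk} and the lower bounds in \cite{CvetkovicLie} indicate that this increasing sensitivity is real.

The issue matters most for underdetermined problems, such as the recovery of a conductivity field from finitely many pressure measurements.
Here the data never overrule the prior.
With exact data the posterior is the prior conditioned on a level set of the forward map, and this operation is discontinuous in the Wasserstein topology, even for linear maps and priors with bounded densities.
Hence, no bound which is uniform in the noise can hold for all forward maps and all such priors.

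In this paper we show that the discontinuity requires a resonance between the perturbation and the forward map, and that such resonances are rare.
We give the forward map a Gaussian random part, which may be small.
This is not additional noise: its realization is known, and both posteriors are computed with it.
We only require that the two models under comparison are chosen independently of it.
If the priors have $s>n+2$ degrees of freedom, in a measure-theoretic sense made precise below, then on average the posterior depends on prior and forward map Lipschitz continuously up to one logarithm.
The constant involves neither the evidence, nor the noise distribution, nor the dimension of the parameter space.
For expectations of bounded Lipschitz functions there is no logarithm.
We determine the optimal modulus of continuity for every $s\geq n$ other than $s=n+2$.
To the best of our knowledge, these are the first noise-uniform stability bounds for underdetermined problems which require no smoothness or convexity of the priors.

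The price is that our bounds hold on average over the random part of the forward map and, except for Theorem \ref{theo:every}, over the data.
Their constants depend on $n$, on $s$, and on the nondegeneracy of the models.
The mechanism comes from the projection theorems of geometric measure theory \cite{Marstrand,Kaufman,Mattila,PeresSchlag}: a generic projection of an $s$-dimensional measure to $\bbR^n$ has almost $(s-n)/2$ derivatives.
We turn this smoothing of marginals into an estimate for conditional measures under arbitrary, possibly very rough, displacements of mass.

Section \ref{sec:pre} contains the setting and a summary of the results.
Sections \ref{sec:exp} and \ref{sec:wass} treat posterior expectations and the Wasserstein distance.
Optimality is proved in Section \ref{sec:opt}, and related work is discussed in Section \ref{sec:lit}.
The Appendix verifies our assumption for Darcy flow.

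\section{Setting and Main Results}
\label{sec:pre}

Let $(E,d)$ be a complete and separable metric space.
As in \cite[Theorem 15]{Sprungk} we use a bounded metric, and we normalize it so that $d\leq 1$.
On a Banach space we take $d(x,x')=\min(1,\|x-x'\|)$.
The associated Wasserstein distances are denoted by $\W_q$.

Let $\mc H$ be a separable Hilbert space with orthonormal basis $(e_k)$, let $a_k\sim N(0,I_n)$ be independent, and set
\[
	Ah\coloneqq\sum_k\langle h,e_k\rangle\,a_k\in\bbR^n,\qquad h\in\mc H,
\]
with $Ah\coloneqq0$ if the series diverges.
Then $Ah\sim N(0,\|h\|^2I_n)$.
Given a finite measure on $\mc H$, the series almost surely converges almost everywhere.
The symbol $\bbE$ refers to the expectation over $A$.

A \emph{model} is a triple $(\mu,G_0,F)$ of a prior $\mu\in\mc P(E)$ and measurable maps $G_0\colon E\to\bbR^n$ and $F\colon E\to\mc H$, none of which depends on $A$.
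Its forward map is
\begin{equation}\label{equ:G}
	G(x)\coloneqq G_0(x)+AF(x).
\end{equation}
With $\Psi\coloneqq(G_0,F)$ and $T(v,h)\coloneqq v+Ah$ on the Hilbert space $\bbR^n\times\mc H$ we have $G=T\Psi$.

\begin{exam}\label{exam:one}
(a) Let $E=\mc H$ and $F=\tau C^{1/2}$, where $\tau>0$ and $C$ is an injective trace-class covariance operator.
Then $G$ is a given nonlinear map $G_0$ plus a bounded linear operator with independent $N(0,\tau^2C)$ rows.
Gaussian measurement matrices correspond to $\mc H=\bbR^k$, $G_0=0$ and $F=I$.

(b) Let $p(x)\in\mc H$ be the solution of a differential equation with coefficient $x$, observed by linear sensors $w_1,\dots,w_n$.
If the sensors are drawn independently from $N(w_i^0,\tau^2C)$, then \eqref{equ:G} holds with $G_0=(\langle w_i^0,p\rangle)_{i\leq n}$ and $F=\tau C^{1/2}p$.
The differential equation itself is not perturbed.
\end{exam}

The \emph{noise} is described by an arbitrary Markov kernel $\kappa$ from $\bbR^n$ to a Polish data space.
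For fixed $A$, let $X\sim\mu$ and $Y\sim\kappa(G(X),\cdot)$.
This covers additive and multiplicative noise of any law and level, quantized data, and exact data $Y=G(X)$.
The posterior $\mu^y$ is the conditional law of $X$ given $Y=y$, and $P_Y$ is the law of $Y$.

A perturbed model $(\wt\mu,\wt G_0,\wt F)$, with the same $A$ and $\kappa$, yields $\wt\Psi$, $\wt G$ and posteriors $\wt\mu^y$, of which we fix any version.
We measure the size of the perturbation by
\begin{equation}\label{equ:eps}
	\eps^2\coloneqq\min_{\pi\in\Pi(\mu,\wt\mu)}\int\min(1,\delta^2)\,\d\pi,
	\qquad
	\delta(x,\wt x)^2\coloneqq d(x,\wt x)^2+\|\Psi(x)-\wt\Psi(\wt x)\|^2,
\end{equation}
where $\Pi(\mu,\wt\mu)$ is the set of couplings.
This is a $2$-Wasserstein distance between the laws of $(X,\Psi(X))$ and $(\wt X,\wt\Psi(\wt X))$, so the minimum is attained.
If $\|\Psi(x)-\Psi(x')\|\leq L\,d(x,x')$ whenever $d(x,x')<1$, then
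\[
	\eps\leq(1+L)\,\W_2(\mu,\wt\mu)+\|\Psi-\wt\Psi\|_{L^2_{\wt\mu}}.
\]
Throughout, $f$ denotes a map from $E$ to a separable Hilbert space with $\|f\|\leq1$ and $\Lip(f)\leq1$.
The errors of interest are
\[
	\Err_f(\kappa)\coloneqq\int\|\mu^y(f)-\wt\mu^y(f)\|\,P_Y(\d y),
	\qquad
	\Err_\W(\kappa)\coloneqq\int\W_1(\mu^y,\wt\mu^y)\,P_Y(\d y).
\]
They depend on $A$ and satisfy $\Err_f\leq\Err_\W$.
Expectations of their suprema over $\kappa$ are understood as outer expectations.

Our assumption uses the metric $d_\Psi(x,x')^2\coloneqq d(x,x')^2+\|\Psi(x)-\Psi(x')\|^2$, to which all diameters and nets in $E$ refer.

\begin{defi}\label{defi:dof}
Let $s>0$ and $M\geq1$.
A finite measure $\eta$ on $E$ is \emph{$(s,M)$-regular} if it is concentrated on a Borel set $S$ and
\begin{itemize}
\item[(R1)] $\eta(\{x\colon\|F(x)-h\|\leq r\})\leq Mr^s$ for all $h\in\mc H$ and $r>0$;
\item[(R2)] for $0<r\leq R\leq1$, the set $S$ can be covered by at most $Mr^{-s}$ sets of diameter at most $r$, and each subset of $S$ of diameter at most $R$ by at most $M(R/r)^s$ such sets.
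\end{itemize}
The model has \emph{$s$ degrees of freedom with constant $K$} if
\[
	\mu=\int\eta_t\,\Lambda(\d t),\qquad\int M_t^3\,\Lambda(\d t)\leq K^2<\infty,
\]
for a $\sigma$-finite measure $\Lambda$ and a measurable family of $(s,M_t)$-regular measures $\eta_t$.
\end{defi}

\begin{rem}[Admissible priors]\label{rem:dof}
Since $\eta_t(E)\leq M_t^2$, we have $K\geq1$.
It suffices to check $\mu\leq\int\eta_t\,\Lambda(\d t)$, because we can multiply all $\eta_t$ by the resulting density.
In particular, the property is preserved when $\mu$ is multiplied by a bounded measurable density.

Let $s\in\bbN$ and suppose that $\psi\colon[0,1]^s\to E$ satisfies
\begin{equation}\label{equ:bilip}
	L^{-1}|z-z'|\leq\|F(\psi(z))-F(\psi(z'))\|\leq d_\Psi(\psi(z),\psi(z'))\leq L|z-z'|.
\end{equation}
Taking preimages and covering them by cubes shows that the image of Lebesgue measure under $\psi$ is $(s,C_sL^{2s})$-regular.
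Now consider Example \ref{exam:one}(a) with a Lipschitz map $G_0$, and let
\[
	X=X'+z_1v_1+\dots+z_sv_s
\]
with linearly independent $v_i$.
Assume that, given $X'$, the vector $z$ has a density bounded by $b_l$ on $l+[0,1]^s$, where $\sum_{l\in\mathbb Z^s}b_l<\infty$.
Then the model has $s$ degrees of freedom, whatever the law of $X'$ is.
Thus, $s$ is only a lower bound on the dimension of the prior.
In this example, series priors with infinitely many independent Gaussian, Laplace, uniform or Cauchy coefficients have $s$ degrees of freedom for every $s\in\bbN$.
\end{rem}

\paragraph{Main Results.}
We write $\lesssim$ for inequalities up to a factor depending only on $n$ and $s$, and we set
\[
	\theta\coloneqq\min\Big(1,\frac{s-n}{2}\Big).
\]
\begin{enumerate}
\item
If both models have $s>n$ degrees of freedom with constant $K$, and $s\neq n+2$, then $\bbE\sup_\kappa\Err_f(\kappa)$ and $\bbE\sup_\kappa\Err_\W(\kappa)$ are bounded by a multiple of $K$ times the entries of Table \ref{tab:main} (Theorems \ref{theo:exp} and \ref{theo:wass}).
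The entries are optimal over this class (Theorem \ref{theo:opt}).

\item
If only the reference model has $s>n+2$ degrees of freedom and the noise is additive $N(0,\sigma^2I)$ with $0<\sigma\leq1$, then for every perturbed model
\[
	\bbE\,\Err_\W\lesssim K\,\sigma^{-n/(s-n)}\log(\e/\sigma)\,\eps .
\]
For $\eps\leq\sigma^2$ the power of $\sigma$ can be dropped (Theorem \ref{theo:one}).

\item
If both priors satisfy (R1) with $s>2n+2$, then posterior expectations obey a Lipschitz bound for every datum.
For additive noise with a density, its constant is proportional to the inverse density of the data, which stays bounded as the noise vanishes wherever the density of $G(X)$ is positive (Theorem \ref{theo:every}).
\end{enumerate}

\begin{table}[t]
\centering
\begin{tabular}{lccc}
\toprule
Degrees of freedom & $s=n$ & $n<s<n+2$ & $s>n+2$\\
\midrule
Posterior expectations & no stability & $\eps^{(s-n)/2}$ & $\eps$\\
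$1$-Wasserstein distance & no stability & $\eps^{(s-n)/2}$ & $\eps\log(\e/\eps)$\\
\bottomrule
\end{tabular}
\caption{\label{tab:main} Worst-case order of the averaged posterior error for $n$ generic observations, uniformly over all noise kernels, when both models have $s$ degrees of freedom.}
\end{table}

\section{Stability of Posterior Expectations}
\label{sec:exp}

We first remove the noise from the problem.
Let $\|\cdot\|_\TV$ be the total variation norm of a signed or vector measure, so that $d_\TV=\frac12\|\cdot\|_\TV$ for probability measures.
For a finite signed measure $\nu$ on $E\times\bbR^n$ define
\[
	\|\nu\|_*\coloneqq\sup_g\int g\,\d\nu,
	\qquad
	\|\nu\|_f\coloneqq\|\nu(E\times\cdot)\|_\TV+\Big\|\int_Ef(x)\,\nu(\d x\times\cdot)\Big\|_\TV .
\]
The supremum runs over all measurable $g$ with $|g|\leq1$ and $\Lip(g(\cdot,z))\leq1$ for every $z\in\bbR^n$.
Both expressions are seminorms.
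They are measurable in $\nu$, since countably many test functions of the form $\sum_{i\leq k}g_i(x)1_{B_i}(z)$ suffice.

\begin{lem}\label{lem:dual}
For fixed $A$ let $P$ and $\wt P$ be the laws of $(X,G(X))$ and $(\wt X,\wt G(\wt X))$, where $X\sim\mu$ and $\wt X\sim\wt\mu$.
Then, for every $\kappa$,
\[
	\Err_\W(\kappa)\leq\|P-\wt P\|_*,\qquad\Err_f(\kappa)\leq\|P-\wt P\|_f .
\]
The same holds for any two joint laws $P,\wt P$ on $E\times\bbR^n$ if $\kappa$ is applied to the second component.
\end{lem}
\begin{proof}
By Kantorovich--Rubinstein duality we can select from a countable family, measurably in $y$, a $1$-Lipschitz function $g(\cdot,y)$ which attains $\W_1(\mu^y,\wt\mu^y)$ up to a given tolerance.
Subtract a constant so that $\wt\mu^y(g(\cdot,y))=0$.
Then $|g|\leq1$, because $d\leq1$.
The function $\bar g(x,z)\coloneqq\int g(x,y)\,\kappa(z,\d y)$ is admissible for $\|\cdot\|_*$.
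It satisfies $\int\bar g\,\d\wt P=0$, and $\int\bar g\,\d P$ equals $\Err_\W(\kappa)$ up to the tolerance.
For the second claim take $g(x,y)=\langle b(y),f(x)-\wt\mu^y(f)\rangle$, where $b(y)$ is a unit vector in the direction of $\mu^y(f)-\wt\mu^y(f)$.
Then $\bar g(x,z)=b_0(z)+\langle b_1(z),f(x)\rangle$ with $|b_0|,\|b_1\|\leq1$, and we conclude in the same way.
\end{proof}

In the next two lemmas $\pi$ is a finite measure on the pairs $(x,\wt x)\in E\times E$ and $w\coloneqq\Psi(x)$.
Moreover, $\Delta$, $\delta$ and $c$ are arbitrary measurable functions of $(x,\wt x)$, with values in $\bbR^n\times\mc H$, in $[0,\infty)$ and in the unit ball of a separable Hilbert space, such that $\|\Delta\|\leq\delta$.

\begin{lem}\label{lem:fourier}
Let $r>0$ and assume that
\begin{equation}\label{equ:frost}
	\pi(\|F(x)-h\|\leq u)\leq M\min(u,r)^s\qquad\forall h\in\mc H,\ u>0 .
\end{equation}
Then, for $\xi\in\bbR^n$ and $m(\xi)\coloneqq M\min(r,|\xi|^{-1})^s$,
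\begin{align}
	\bbE\Big\|\int c\,\e^{i\xi\cdot Tw}\,\d\pi\Big\|^2
	&\lesssim m(\xi)\int\|c\|^2\,\d\pi,\label{equ:F1}\\
	\bbE\Big\|\int_{\delta|\xi|\leq1}c\,\big(\e^{i\xi\cdot T(w+\Delta)}-\e^{i\xi\cdot Tw}\big)\,\d\pi\Big\|^2
	&\lesssim m(\xi)\,|\xi|^2\int_{\delta|\xi|\leq1}\|c\|^2\delta^2\,\d\pi,\label{equ:F2}\\
	\bbE\Big|\int_{\delta|\xi|>1}\e^{i\xi\cdot T(w+\Delta)}\,\d\pi\Big|^2
	&\lesssim M\int\delta^s\,\d\pi.\label{equ:F3}
\end{align}
\end{lem}
\begin{proof}
We expand each square into a double integral and mark the second copy by a prime.
Set
\[
	k(v,h)\coloneqq\bbE\,\e^{i\xi\cdot T(v,h)}=\e^{i\xi\cdot v-|\xi|^2\|h\|^2/2},
	\qquad
	\Gamma\coloneqq\e^{-|\xi|^2\|F(x)-F(x')\|^2/8}.
\]
Summing \eqref{equ:frost} over dyadic shells gives $\int\Gamma\,\d\pi'\lesssim m(\xi)$ for every $x$.
Hence, by $2bb'\leq b^2+b'^2$, every measurable $b\geq0$ satisfies
\begin{equation}\label{equ:schur}
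	\iint b\,b'\,\Gamma\,\d\pi\,\d\pi'\lesssim m(\xi)\int b^2\,\d\pi .
\end{equation}
The kernel of the double integral in \eqref{equ:F1} is $k(w-w')$.
Its modulus is at most $\Gamma$, so \eqref{equ:schur} applies with $b=\|c\|$.

The kernel in \eqref{equ:F2} is the mixed difference
\[
	-\int_0^1\!\!\int_0^1D^2k(w-w'+\alpha\Delta-\alpha'\Delta')[\Delta,\Delta']\,\d\alpha\,\d\alpha' .
\]
Differentiating $k$ yields
\[
	|D^2k(v,h)[\Delta,\Delta']|\leq|\xi|^2\delta\delta'\,\big(2+|\xi|^2\|h\|^2\big)\,\e^{-|\xi|^2\|h\|^2/2}.
\]
On the domain of integration $h$ differs from $F(x)-F(x')$ by at most $2/|\xi|$.
The kernel is therefore $\lesssim|\xi|^2\delta\delta'\,\Gamma$ in modulus, and \eqref{equ:schur} applies again.

For \eqref{equ:F3} we may restrict to $\delta'\leq\delta$ at the cost of a factor $2$.
Since $|\xi|>1/\delta$, the modulus of the kernel is then at most $\exp(-(\|F(x)-F(x')\|-2\delta)_+^2/(2\delta^2))$.
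By \eqref{equ:frost} its integral w.r.t.~$\pi'$ is $\lesssim M\delta^s$.
\end{proof}

The two priors are decomposed into regular pieces in unrelated ways, and a coupling may send a piece of $\mu$ to an atomic measure.
We overcome this by blurring each displaced observation by the length of its own displacement.
Let $\zeta$ be a random vector in $\bbR^n$ whose characteristic function $\varphi$ is smooth and vanishes outside the unit ball.
For instance, take $\varphi=\chi*\chi$ with a smooth, even, real $\chi$ of unit $L^2$-norm supported in $\{|\xi|<1/2\}$.
Then $|1-\varphi(\xi)|\lesssim\min(1,|\xi|)$.
For Borel sets $Q\subset E$ and $B\subset\bbR^n$ put
\begin{equation}\label{equ:nuQ}
	\nu_Q^c(B)\coloneqq\int_{x\in Q}c\,\Big[\mathbb P_\zeta\big(T(w+\Delta)+\delta\zeta\in B\big)-1_B(Tw)\Big]\,\d\pi .
\end{equation}

\begin{lem}\label{lem:cell}
Let $s>n$, $s\neq n+2$, and let the first marginal of $\pi$ be at most an $(s,M)$-regular measure carried by $S$.
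Let $r\leq1$ and let $\mc Q$ be a partition of $S$ into $\lesssim Mr^{-s}$ Borel sets of diameter at most $r$.
Then
\[
	\sum_{Q\in\mc Q}\bbE\|\nu_Q^c\|_\TV\lesssim M^{3/2}\,r^{-\theta}\Big(\int\delta^{2\theta}\,\d\pi\Big)^{1/2}.
\]
\end{lem}
\begin{proof}
By (R1) the restriction $\pi_Q$ of $\pi$ to $\{x\in Q\}$ satisfies \eqref{equ:frost}.
The Fourier transform of $\nu_Q^c$ is
\[
	\int c\,\varphi(\delta\xi)\big(\e^{i\xi\cdot T(w+\Delta)}-\e^{i\xi\cdot Tw}\big)\,\d\pi_Q
	+\int c\,\big(\varphi(\delta\xi)-1\big)\,\e^{i\xi\cdot Tw}\,\d\pi_Q ,
\]
and the first integrand vanishes unless $\delta|\xi|\leq1$.
By \eqref{equ:F1} and \eqref{equ:F2} its second moment is $\lesssim m(\xi)\int\min(1,\delta^2|\xi|^2)\,\d\pi_Q$.
Moreover,
\begin{equation}\label{equ:integral}
	\int_{\bbR^n}\min(r,|\xi|^{-1})^s\,\min(1,\delta^2|\xi|^2)\,\d\xi\lesssim r^{s-n}(\delta/r)^{2\theta}.
\end{equation}
To see this, bound the second factor by $\delta^2|\xi|^2$ if $s>n+2$, and the first by $|\xi|^{-s}$ if $n<s<n+2$.
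By Plancherel's theorem $\nu^c_Q$ almost surely has a density, and
\begin{equation}\label{equ:L2}
	\bbE\|\nu_Q^c\|_{L^2}^2\lesssim Mr^{s-n}\int(\delta/r)^{2\theta}\,\d\pi_Q .
\end{equation}

To pass to $L^1$, fix $x_Q\in Q$ and let $D$ be the $\pi_Q$-essential supremum of $|G(x)-G(x_Q)|$.
By (R2) the covering numbers of $Q$ at radius $u\leq r$ are at most $M(r/u)^s$.
Dudley's inequality in its tail form \cite[Theorem 8.1.6]{Vershynin}, applied to a separable version of each component of $AF$, gives
\begin{equation}\label{equ:dudley}
	\bbE D^n\lesssim r^n(1+\log M)^{n/2}\lesssim Mr^n .
\end{equation}
By Fubini's theorem the choice of version does not affect $D$.
Let $B$ be the closed ball of radius $D$ around $G(x_Q)$.
Outside $B$ only the first term in \eqref{equ:nuQ} contributes, and $\nu_Q^1$ has total mass zero.
Hence, the variation of $\nu_Q^c$ outside $B$ is at most $\nu_Q^1(\bbR^n\setminus B)=-\nu_Q^1(B)$, and
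\[
	\|\nu_Q^c\|_\TV\leq|B|^{1/2}\big(\|\nu_Q^c\|_{L^2}+\|\nu_Q^1\|_{L^2}\big).
\]
With \eqref{equ:L2}, \eqref{equ:dudley} and the Cauchy--Schwarz inequality we obtain
\[
	\bbE\|\nu_Q^c\|_\TV\lesssim Mr^{s/2}\Big(\int(\delta/r)^{2\theta}\,\d\pi_Q\Big)^{1/2}.
\]
A further application of Cauchy--Schwarz to the sum over $Q$ concludes the proof.
\end{proof}

\begin{theo}\label{theo:exp}
Let both models have $s$ degrees of freedom with constant $K$, where $s>n$ and $s\neq n+2$.
Then
\[
	\bbE\sup_\kappa\Err_f(\kappa)\lesssim K\eps^\theta
	\qquad\text{and}\qquad
	\bbE\,d_\TV(G_*\mu,\wt G_*\wt\mu)\lesssim K\eps^\theta .
\]
\end{theo}
\begin{proof}
By Lemma \ref{lem:dual} it suffices to bound $\bbE\|P-\wt P\|_f$.
Let $\delta$ be as in \eqref{equ:eps} and let $\pi$ be the restriction of an optimal coupling to $\{\delta<1\}$.
The discarded mass is at most $\eps^2$, and $\int\delta^2\,\d\pi\leq\eps^2$.
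Put $\wt w\coloneqq\wt\Psi(\wt x)$ and let $P_0,\dots,P_3$ be the images of $\pi\otimes\mathrm{Law}(\zeta)$ under
\begin{equation}\label{equ:four}
	(x,Tw),\qquad(x,T\wt w+\delta\zeta),\qquad(\wt x,T\wt w+\delta\zeta),\qquad(\wt x,T\wt w).
\end{equation}
In both seminorms $P-P_0$ and $\wt P-P_3$ are $\lesssim\eps^2$, and $P_1-P_2$ is at most $\int d(x,\wt x)\,\d\pi\leq\eps$.

Write $\pi(\d x\,\d\wt x)=\mu(\d x)\,\pi_x(\d\wt x)$ with a sub-Markov kernel, and set $\pi^t\coloneqq\eta_t(\d x)\,\pi_x(\d\wt x)$.
Then $\pi=\int\pi^t\,\Lambda(\d t)$, and $P_j=\int P_j^t\,\Lambda(\d t)$ accordingly.
By (R2) we can apply Lemma \ref{lem:cell} to $\pi^t$ with $r=1$ and $\Delta=\wt w-w$, once with $c=1$ and once with $c=f(x)$.
The inequalities of Cauchy--Schwarz and Jensen give
\begin{equation}\label{equ:mix}
	\bbE\|P_1-P_0\|_f\lesssim\int M_t^{3/2}\Big(\int\delta^{2\theta}\,\d\pi^t\Big)^{1/2}\Lambda(\d t)\leq K\eps^\theta .
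\end{equation}
The same argument for the perturbed model, with $x$ and $\wt x$ exchanged and $\Delta=0$, bounds $P_2-P_3$.
\end{proof}

With more degrees of freedom the average over the data is not needed.
The next result has the form of the bounds in \cite{Sprungk}, with the supremum of the likelihood replaced by its integral.

\begin{theo}\label{theo:every}
Let $s>2n+2$, and let $\mu$ and $\wt\mu$ satisfy (R1) for $F$ and $\wt F$, respectively, with a constant $M\geq1$.
Then there is a random variable $\mc R$ with $\bbE\mc R^2\lesssim M\eps^2$ such that almost surely the following holds.
For every integrable Borel function $\ell\colon\bbR^n\to[0,\infty)$ with $Z\coloneqq\mu(\ell\circ G)>0$ and $\wt Z\coloneqq\wt\mu(\ell\circ\wt G)>0$, the posteriors $\mu_\ell\coloneqq Z^{-1}(\ell\circ G)\,\mu$ and $\wt\mu_\ell\coloneqq\wt Z^{-1}(\ell\circ\wt G)\,\wt\mu$ satisfy
\[
	\|\mu_\ell(f)-\wt\mu_\ell(f)\|\leq\frac{\|\ell\|_{L^1(\bbR^n)}}{Z}\,\mc R .
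\]
Moreover, $G_*\mu$ almost surely has a bounded continuous density $p_0$.
\end{theo}
\begin{proof}
By \eqref{equ:F1} with $r=1$, the Fourier transforms of $G_*\mu$ and $\wt G_*\wt\mu$ are almost surely integrable.
This proves the last claim and $Z,\wt Z<\infty$.

Let $\pi$ be an optimal coupling, $\wt w\coloneqq\wt\Psi(\wt x)$, and $\nu^f\coloneqq G_*(f\mu)-\wt G_*(f\wt\mu)$.
Given $\xi$, let $U\coloneqq\{\delta<1,\ \delta|\xi|\leq1\}$.
The complement of $U$ has mass at most $(1+|\xi|^2)\eps^2$, and there we apply \eqref{equ:F1} to each model separately.
On $U$ we write
\[
	f(x)\e^{i\xi\cdot Tw}-f(\wt x)\e^{i\xi\cdot T\wt w}
	=f(x)\big(\e^{i\xi\cdot Tw}-\e^{i\xi\cdot T\wt w}\big)+\big(f(x)-f(\wt x)\big)\e^{i\xi\cdot T\wt w}
\]
and use \eqref{equ:F2} for the reference model and \eqref{equ:F1} for the perturbed one.
Altogether,
\[
	\bbE\|\widehat{\nu^f}(\xi)\|^2\lesssim M\eps^2(1+|\xi|)^{2-s},
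\]
and the same holds for $\nu^1$.
Since $s/2-1>n$, Minkowski's inequality shows that $\mc R\coloneqq\int(\|\widehat{\nu^f}\|+|\widehat{\nu^1}|)\,\d\xi$ satisfies $\bbE\mc R^2\lesssim M\eps^2$.
By Fourier inversion $\mc R$ bounds the sum of the supremum norms of the densities of $\nu^f$ and $\nu^1$.
The statement follows from
\[
	Z\,\big(\mu_\ell(f)-\wt\mu_\ell(f)\big)=\int\ell\,\d\nu^f-\wt\mu_\ell(f)\int\ell\,\d\nu^1 .\qedhere
\]
\end{proof}

For additive noise with density $q$ and data $y$ we have $\ell=q(y-\cdot)$, so that $\|\ell\|_{L^1}/Z=1/(p_0*q)(y)$.
If $p_0(y)>0$, this tends to the finite limit $1/p_0(y)$ as the noise tends to zero in distribution.

\section{Stability in Wasserstein Distance}
\label{sec:wass}

In the Wasserstein distance the test function may depend on $A$ and on the data, so Theorem \ref{theo:exp} does not apply.
We use Lemma \ref{lem:cell} at all scales instead.
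This is done within each regular piece, which is why no covering numbers of $E$ appear.

\begin{theo}\label{theo:wass}
Let both models have $s$ degrees of freedom with constant $K$.
Then
\[
	\bbE\sup_\kappa\Err_\W(\kappa)\lesssim
	\begin{cases}
		K\,\eps^{(s-n)/2}, & n<s<n+2,\\
		K\,\eps\log(\e/\eps), & s>n+2 .
	\end{cases}
\]
\end{theo}
\begin{proof}
We may assume $\eps>0$, and we keep the notation of the proof of Theorem \ref{theo:exp}.
By Lemma \ref{lem:dual} and the estimates following \eqref{equ:four}, it remains to bound $\|P_1-P_0\|_*$ and $\|P_2-P_3\|_*$.
As before, the second term is handled like the first.

Choose an integer $J\geq0$ with $\eps\leq2^{-J}<2\eps$ and fix $t$.
For $0\leq j\leq J$ take a $2^{-j-2}$-net $\mc N_j$ of the set $S$ carrying $\eta_t$, with $|\mc N_j|\lesssim M_t2^{js}$.
For $x\in S$ let $x_J$ be the point of $\mc N_J$ nearest to $x$, and let $x_{j-1}$ be the point of $\mc N_{j-1}$ nearest to $x_j$, breaking ties by a fixed order.
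Then $d_\Psi(x,x_j)\leq2^{-j-1}$.
The level sets of $x\mapsto x_j$ therefore form a partition $\mc Q_j$ as in Lemma \ref{lem:cell} with $r=2^{-j}$.
For an admissible $g$ we have
\begin{equation}\label{equ:chain}
	g(x,z)=g(x_0,z)+\sum_{j=1}^J\big[g(x_j,z)-g(x_{j-1},z)\big]+\big[g(x,z)-g(x_J,z)\big].
\end{equation}
The term of index $j=0,\dots,J$ is bounded by $2^{-j}$ and depends on $x$ only through its cell in $\mc Q_j$.
The last term is bounded by $2^{-J-1}$.
Hence, with $\nu_Q^1$ built from $\pi^t$,
\[
	\|P_1^t-P_0^t\|_*\leq\sum_{j=0}^J2^{-j}\sum_{Q\in\mc Q_j}\|\nu_Q^1\|_\TV+2^{-J}\pi^t(E\times E).
\]
We take expectations, apply Lemma \ref{lem:cell}, and integrate over $t$ as in \eqref{equ:mix}.
This yields
\[
	\bbE\|P_1-P_0\|_*\lesssim K\eps^\theta\sum_{j=0}^J2^{-j(1-\theta)}+\eps .
\]
The sum is $\lesssim1$ if $\theta<1$, and it equals $J+1\lesssim\log(\e/\eps)$ if $\theta=1$.
\end{proof}

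\begin{rem}[Almost every forward map]
Consider a sequence of approximate models with a common constant $K$ for which the bounds of Theorem \ref{theo:wass} are summable.
Then, for almost every $A$, the data-averaged Wasserstein error tends to zero uniformly over all noise kernels.
If $\dim\mc H<\infty$, this holds for Lebesgue-almost every matrix $A$.
\end{rem}

Next, we drop all assumptions on the perturbed model.
Its prior may be atomic, for instance, and its forward map piecewise constant.

\begin{theo}\label{theo:one}
Let the reference model have $s>n+2$ degrees of freedom with constant $K$, and let $\kappa_\sigma(z,\cdot)=N(z,\sigma^2I)$ with $0<\sigma\leq1$.
Then, for every perturbed model and every $\rho\in[\sigma,1]$,
\[
	\bbE\,\Err_\W(\kappa_\sigma)\lesssim K\Big(\frac\rho\sigma\Big)^{n/(s-n)}\log(\e/\sigma)\,\eps+\frac{\eps^2}{\rho^2}.
\]
\end{theo}
\begin{proof}
Put $\beta\coloneqq(\rho/\sigma)^{n/(s-n)}\geq1$ and let $N\sim N(0,I_n)$ be independent of everything else.
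We apply Lemma \ref{lem:dual}, with exact data, to the joint laws of $(X,G(X)+\sigma N)$ and $(\wt X,\wt G(\wt X)+\sigma N)$.
Let $\pi$ be the restriction of an optimal coupling to $\{\delta<\rho\}$.
The discarded mass is at most $\eps^2/\rho^2$, and replacing $\wt x$ by $x$ in the first component costs at most $\eps$.
It remains to compare the images of $\pi\otimes\mathrm{Law}(N)$ under $(x,Tw+\sigma N)$ and $(x,T(w+\Delta)+\sigma N)$, where $\Delta=\wt w-w$.

We decompose $\pi$ into the $\pi^t$ and use \eqref{equ:chain}, now with $\sigma\leq2^{-J}<2\sigma$.
The laws of $\sigma N$ and $T\Delta+\sigma N$ differ by at most $|T\Delta|/\sigma$ in variation norm, and $\bbE|T\Delta|\lesssim\delta$.
Thus, the last term of \eqref{equ:chain} contributes $\lesssim\int\delta\,\d\pi^t$ in expectation.

Now fix a cell $Q\in\mc Q_j$ and set $r\coloneqq2^{-j}\geq\sigma$.
We need the variation norm of the difference of the two data distributions generated by $\pi^t_Q$.
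The pairs with $\beta\delta>r$ contribute at most $2\int(\beta\delta/r)\,\d\pi^t_Q$.
Let $\pi'$ be the restriction of $\pi_Q^t$ to the remaining pairs.
For these we have
\begin{equation}\label{equ:small}
	\sigma^{-n}\delta^s\leq(\beta\delta)^{s-n}\leq r^{s-n}(\beta\delta/r)^2 .
\end{equation}
Let $\nu$ be the difference of the images of $\pi'$ under $T(w+\Delta)$ and $Tw$.
The three estimates of Lemma \ref{lem:fourier} give
\[
	\bbE|\widehat\nu(\xi)|^2\lesssim m(\xi)\int\min(1,\delta^2|\xi|^2)\,\d\pi'+M_t\int\delta^s\,\d\pi' .
\]
Let $U_b$ be the uniform distribution on the centered ball of radius $b$, so that $|\widehat{U_b}|\leq1$ and $\int|\widehat{U_b}|^2\,\d\xi\lesssim b^{-n}$.
By \eqref{equ:integral} and \eqref{equ:small} we get, for $R>0$,
\[
	\bbE\|\nu*U_{\sigma R}\|_{L^2}^2\lesssim(1+R^{-n})\,M_t\,r^{s-n}\int(\beta\delta/r)^2\,\d\pi' .
\]
The measure $\nu*U_{\sigma R}$ has mass zero, and its negative part lies in a ball of radius $D+rR$, with $D$ as in \eqref{equ:dudley}.
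Therefore,
\[
	\bbE\|\nu*U_{\sigma R}\|_\TV\lesssim\big(R^{n/2}+R^{-n/2}\big)\,M_t\,r^{s/2}\Big(\int(\beta\delta/r)^2\,\d\pi'\Big)^{1/2}.
\]
The law $N(0,\sigma^2I)$ is the mixture of the $U_{\sigma R}$ with $R^2\sim\chi^2_{n+2}$, under which $R^{\pm n/2}$ are integrable.
The same bound without the factor involving $R$ thus holds for $\nu*N(0,\sigma^2I)$.

We sum over $Q$ by Cauchy--Schwarz, multiply by $2^{-j}$, sum over $j$ and integrate over $t$.
Each of the $J+1\lesssim\log(\e/\sigma)$ levels contributes $\lesssim K\beta\eps$, which proves the claim.
\end{proof}

The choice $\rho=\sigma$ gives a local Lipschitz constant $\lesssim K\log(\e/\sigma)$ for $\eps\leq\sigma^2$.
The choice $\rho=1$ gives a global one.
If the reference model has $s$ degrees of freedom for all large $s\in\bbN$, then for every $\alpha>0$ there is a $C_\alpha<\infty$, depending only on $\alpha$ and the reference model, such that
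\begin{equation}\label{equ:subpoly}
	\bbE\,\Err_\W(\kappa_\sigma)\leq C_\alpha\,\sigma^{-\alpha}\,\eps
	\qquad\text{for all perturbed models and all }\sigma\in(0,1].
\end{equation}

\begin{rem}[A case without the logarithm]\label{rem:flat}
Let $E\subset\bbR^k$ be a closed ball of diameter one, where $k\geq n+3$.
Let $G(x)=\wt G(x)=Ax$, and let $\mu$ and $\wt\mu$ have densities bounded by $M$.
Let $\Pi$ be the orthogonal projection onto $\ker A$ and let $\chi$ be a smooth cutoff function equal to one on $E$.
For an admissible $g$, extended in $x$ by projection onto $E$, the function $u(x)=\chi(x)g(x,Ax)$ satisfies $\|\Pi\nabla u\|_{L^2}\leq C_k$.
Moreover, $\bbE|\Pi\xi|^{-2}=\frac{k-2}{k-n-2}|\xi|^{-2}$.
Plancherel's theorem and Loeper's inequality $\|\mu-\wt\mu\|_{\dot H^{-1}}^2\leq M\,\W_2^2(\mu,\wt\mu)$ \cite{Loeper} give
\[
	\bbE\|P-\wt P\|_*^2\leq C_k'\,\bbE\int\frac{|\widehat{(\mu-\wt\mu)}(\xi)|^2}{|\Pi\xi|^2}\,\d\xi\leq C_k''\,M\,\W_2^2(\mu,\wt\mu).
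\]
By Lemma \ref{lem:dual} the dependence is Lipschitz in this case, again uniformly in the noise.
\end{rem}

\section{Optimality of the Bounds}
\label{sec:opt}

No order better than $\eps$ is possible, as we see by shifting an unobserved coordinate.
The other entries of Table \ref{tab:main} are attained with exact data and by perturbations of the prior alone.

\begin{theo}\label{theo:opt}
Let $s\geq n$, $s\neq n+2$.
There is a sequence of pairs of models with $\Psi=\wt\Psi$ and $0<\eps\to0$, all having $s$ degrees of freedom with a constant $K\lesssim1$, such that for exact data and a suitable $f$:
\begin{enumerate}
\item[(a)] $\Err_f=1$ almost surely, if $s=n$;
\item[(b)] $\bbE\,\Err_f\gtrsim\eps^{(s-n)/2}$, if $n<s<n+2$;
\item[(c)] $\bbE\,\Err_\W\gtrsim\eps\log(\e/\eps)$, if $s>n+2$.
\end{enumerate}
If the priors are allowed to depend on $A$, then (a) holds for every integer $s\geq n$.
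\end{theo}
\begin{proof}
(a) Let $s\geq n$ be an integer, $E=\{-1,1\}\times[0,1]^s$, $G_0=0$, $F(b,z)=z$ and $f(b,z)=b/2$.
Given $v\in\bbR^s\setminus\{0\}$, put $b_j(z)\coloneqq(-1)^{\lfloor j\,v\cdot z\rfloor}$.
Let $\mu$ and $\wt\mu$ be the laws of $(b_j(z),z)$ and $(-b_j(z),z)$ for uniformly distributed $z$.
Both are bounded by the product of counting and Lebesgue measure, so $K\lesssim1$.
Both converge weakly to the uniform distribution on $E$, so $\eps\to0$ as $j\to\infty$.
If $v$ lies in the row space of $A$, then the data determine the label $b$ under both models, with opposite results, and $\Err_f=1$.
For $s=n$ any fixed $v$ almost surely lies in the row space.
For the final claim let $v$ be the first row of $A$.

For (b) and (c) let $\lambda\coloneqq2^{-1/s}$ and let $\omega$ be uniformly distributed on $\Omega\coloneqq\{-1,1\}^{\bbN}$.
If $\omega$ and $\omega'$ first differ at the index $i$, we set $d_\Omega(\omega,\omega')\coloneqq\lambda^{i-1}$.
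Let $\mc H=\ell^2$ and
\[
	F(\omega)\coloneqq\sum_{i\geq1}\lambda^i\omega_ie_i,
	\qquad
	AF(\omega)=S_j+V_j,\quad S_j\coloneqq\sum_{i\leq j}\lambda^i\omega_ia_i,\quad V_j\coloneqq\sum_{i>j}\lambda^i\omega_ia_i .
\]
Then $\|F(\omega)-F(\omega')\|$ is comparable to $d_\Omega(\omega,\omega')$, and cylinders of length $j$ have mass $\lambda^{js}$.
All priors below are therefore $(s,M)$-regular with $M\lesssim1$.
Moreover, $|V_j|\leq\lambda^jD_j$, where the law of $D_j\coloneqq\sum_{i\geq1}\lambda^i|a_{j+i}|$ does not depend on $j$.

(b) Let $E=\{-1,1\}\times\Omega$ with the maximum of the discrete metric and $d_\Omega$, and let $G_0=0$ and $f=b/2$.
Fix $j$ and assign a sign $\tau_Q$ to each cylinder $Q$ of length $j$.
Put $b(\omega)\coloneqq\tau_Q\,\omega_{j+1}$ for $\omega\in Q$, and let $\mu$ and $\wt\mu$ be the laws of $(b(\omega),\omega)$ and $(-b(\omega),\omega)$.
Flipping $\omega_{j+1}$ while keeping the label couples them, so $\eps\lesssim\lambda^j$.

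Both models have the same data distribution, which almost surely has a density $p$ by \eqref{equ:F1}.
Let $h_Q$ be the density of the image under $AF$ of the signed measure $\omega_{j+1}1_Q(\omega)\,\d\omega$.
Then $\Err_f=\|\sum_Q\tau_Qh_Q\|_{L^1}$.
By Khintchine's inequality its average over all sign patterns is $\gtrsim I\coloneqq\int(\sum_Qh_Q^2)^{1/2}\,\d y$.

The function $h_Q$ vanishes outside the ball $B_Q$ with center $S_j|_Q$ and radius $\lambda^jD_j$.
Let $H\coloneqq\sum_Q|h_Q|\leq p$ and $\mc N\coloneqq\sum_Q1_{B_Q}$.
Since $H\leq\mc N^{1/2}(\sum_Qh_Q^2)^{1/2}$, the Cauchy--Schwarz inequality gives
\[
	\Big(\int H\,\d y\Big)^2\leq I\int H\mc N^{1/2}\,\d y\leq I\,\Big(\int p\,\mc N\,\d y\Big)^{1/2}.
\]
Here $t_j\coloneqq\int H\,\d y$ is the total variation distance between the conditional laws of $V_j$ given $\omega_{j+1}=1$ and $\omega_{j+1}=-1$.
It is almost surely positive, because their means differ.
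The pair $(t_j,D_j)$ is a function of $(a_i)_{i>j}$, and its law does not depend on $j$.

Next, $\int p\,\mc N\,\d y$ is at most $2^j$ times the probability that two independent copies of $\omega$ satisfy $|S_j(\omega)-S_j(\omega')|\leq2\lambda^jD_j$.
If they first differ at $i\leq j$, then this difference is a centered isotropic Gaussian vector with variance at least $4\lambda^{2i}$ per coordinate.
Since $2\lambda^n>1$, we obtain
\[
	\bbE\Big[\int p\,\mc N\,\d y\ \Big|\ (a_i)_{i>j}\Big]
	\lesssim1+2^j\sum_{i\leq j}2^{-i}(\lambda^{j-i}D_j)^n
	\lesssim(1+D_j^n)\,\lambda^{-j(s-n)} .
\]
Jensen's inequality now yields
\[
	\bbE I\gtrsim\lambda^{j(s-n)/2}\,\bbE\big[t_j^2(1+D_j^n)^{-1/2}\big]\gtrsim\lambda^{j(s-n)/2}.
\]
Hence, some deterministic sign pattern satisfies $\bbE\,\Err_f\gtrsim\eps^{(s-n)/2}$.

(c) Let $E=[0,1]\times\Omega$ with the maximum metric, and let $G_0(u,\omega)=uv$ for a unit vector $v\in\bbR^n$.
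Let $\mu$ and $\wt\mu$ be the laws of $(0,\omega)$ and $(u,\omega)$ for a small $u>0$, so that $\eps=\sqrt2\,u$.
Let $\gamma_j$ be the $P_Y$-average of the total variation distance between the two posterior laws of $(\omega_1,\dots,\omega_j)$.
We have $d_\Omega(\omega,\omega')=(1-\lambda)\sum_{j\geq1}\lambda^{j-1}1\{\omega_{\leq j}\neq\omega'_{\leq j}\}$, and thus
\[
	\Err_\W\geq(1-\lambda)\sum_{j\geq1}\lambda^{j-1}\gamma_j .
\]
The two joint laws of $(\omega_{\leq j},Y)$ have the same total variation distance as the laws of $V_j$ and $V_j+uv$.
After $\lfloor2\lambda^jD_j/u\rfloor+1$ such shifts the supports are disjoint, so this distance is at least $u/(2\lambda^jD_j+u)$.
On the other hand, it is at most $\gamma_j+d_\TV(G_*\mu,G_*\wt\mu)$.
By Theorem \ref{theo:exp} we conclude that $\bbE\gamma_j\geq c\,u\lambda^{-j}-Cu$ whenever $\lambda^j\geq u$, with $c,C>0$ depending only on $n$ and $s$.
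Summing over these $j$ gives $\bbE\,\Err_\W\geq c'u\log(1/u)-C'u$, which proves (c).
\end{proof}

\section{Discussion of Related Literature}
\label{sec:lit}

\paragraph{Increasing sensitivity and brittleness.}
A growth of the sensitivity with the amount of data was observed in \cite{DiaconisFreedman,GustafsonWasserman} and studied for the Wasserstein distance in \cite{Sprungk,CvetkovicLie}.
Our results do not contradict these works, in which the likelihood is fixed first and the perturbation may be adapted to it.
The same order of choices underlies Bayesian brittleness \cite{Owhadi}, whose authors ask for a stability condition for inference in continuous systems.
In our setting one such condition is that the models have more degrees of freedom than there are observations and are specified independently of the random part of the observations.
By Theorem \ref{theo:opt} neither requirement can be omitted, even after averaging over the data.

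\paragraph{Stability from smoothness.}
Conditioning on exact data is central to probabilistic numerical methods \cite{Cockayne}.
Quantitative continuity of conditional laws is usually derived from regularity.
Dolera and Mainini \cite{DoleraMainini} obtain Lipschitz dependence on the data from Poincar\'e and Fisher information bounds.
The norm $\|\cdot\|_*$ is related to adapted Wasserstein distances, which are bounded in terms of ordinary ones under regularity assumptions on the conditional kernels or the densities in \cite{Blanchet,Acciaio}.
These results concern a fixed observation map.
Our priors may be multiplied by arbitrary bounded densities, and the regularity comes from the observation map instead.

\paragraph{Projections and slices.}
Estimate \eqref{equ:F1} is a Gaussian form of Kaufman's argument \cite{Kaufman} for Marstrand's projection theorem \cite{Marstrand}.
The Sobolev exponent $(s-n)/2$ for generic projections and the dimensions of generic slices are classical, see \cite{Mattila,PeresSchlag,Orponen}.
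Wasserstein distances are compared with distances between $k$-plane transforms in \cite{Terzioglu}.
The computation in Remark \ref{rem:flat} follows the idea of velocity averaging \cite{Golse}, and multiscale bounds for $\W_1$ are standard for empirical measures \cite{WeedBach}.
Our notion of genericity is in the spirit of prevalence \cite{Hunt} and smoothed analysis \cite{SpielmanTeng}.
What we add is the comparison of the slices of two different, possibly singular, measures in terms of their transport distance, with optimal orders and without any bound on the ambient dimension.

\paragraph{Open questions.}
We have not treated the borderline case $s=n+2$.
The example for the logarithm uses a fractal prior, and we do not know whether Remark \ref{rem:flat} extends to all mixtures of pieces satisfying \eqref{equ:bilip}.
Point measurements at random locations are not of the form \eqref{equ:G} and are not covered.

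\appendix
\section{Darcy Flow with Generic Sensors}

We consider the equation of \cite[Example 1]{Sprungk}, with homogeneous boundary data.
Let $\mc D\subset\bbR^k$ be a bounded smooth domain and let $q\in L^2(\mc D)$ be positive almost everywhere.
For $u\in E\coloneqq C(\overline{\mc D})$ let $p(u)\in H_0^1(\mc D)$ solve
\[
	-\nabla\cdot(\e^u\nabla p)=q .
\]
Let $\mc L$ be the negative Dirichlet Laplacian on $\mc H=L^2(\mc D)$.
For $w_i^0\in H^{-1}(\mc D)$, $\tau>0$ and $\gamma>k/2$ we set
\[
	G_0(u)=\big(\langle w_i^0,p(u)\rangle\big)_{i\leq n},\qquad F(u)=\tau\mc L^{-\gamma/2}p(u).
\]
Thus, each nominal sensor is perturbed by an independent $N(0,\tau^2\mc L^{-\gamma})$ function.

\begin{propo}\label{propo:darcy}
Let $\mu$ be a Gaussian measure on $C^1(\overline{\mc D})$ whose Cameron--Martin space contains orthonormal elements $v_1,\dots,v_s\in C^2(\overline{\mc D})$.
Then $(\mu,G_0,F)$ has $s$ degrees of freedom.
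The constant $K$ stays bounded if $\int\|u\|_{C^1}\,\d\mu$ stays bounded and $(v_1,\dots,v_s)$ ranges over a compact set of linearly independent tuples in $C^2(\overline{\mc D})$.
Moreover, there is a $C_\mu<\infty$ such that $\eps\leq C_\mu\W_4(\mu,\wt\mu)$ for every model $(\wt\mu,G_0,F)$.
\end{propo}
\begin{proof}
The standard energy estimate reads
\begin{equation}\label{equ:energy}
	\|\nabla(p(u)-p(u'))\|_{L^2}\leq C\,\e^{C(\|u\|_\infty+\|u'\|_\infty)}\,\|u-u'\|_\infty .
\end{equation}
It implies $\min(1,\delta)\leq C\e^{C\|u\|_\infty}d(u,\wt u)$.
The last claim follows from the Cauchy--Schwarz inequality and Fernique's theorem \cite{Bogachev}.

We next prove a lower bound along the span of the $v_i$.
Let $h=\sum_iz_iv_i$ with $|z|\leq\sqrt s$, and put
\[
	a=\e^u,\qquad b=1-\e^h,\qquad p=p(u),\qquad\phi=p(u+h)-p(u).
\]
In the rest of this proof $\lesssim$ may hide a factor $C\exp(C\|u\|_{C^1})$, where $C$ depends on the fixed data and the $v_i$.
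Note that $|h|\lesssim|b|$ pointwise and $\|b\|_{C^2}\lesssim|z|$.
Following \cite{Bonito}, we test both equations with $bp$, and the equation for $p$ with $b^2p$.
This gives
\begin{equation}\label{equ:identity}
	\frac12\int b^2\big(a|\nabla p|^2+qp\big)=\int ab\,\nabla p\cdot\nabla(bp)=\int a\e^h\,\nabla\phi\cdot\nabla(bp).
\end{equation}
Let $\chi$ be the distance to $\partial\mc D$.
Testing the equation for $p$ with $b^2\chi$, and using the equivalence of norms on the span of the $v_i$, we find
\[
	|z|^2\lesssim\int qb^2\chi=\int a\nabla p\cdot\big(2b\chi\nabla b+b^2\nabla\chi\big)\lesssim|z|\Big(\int ab^2|\nabla p|^2\Big)^{1/2}.
\]
Since $p\geq0$ by the maximum principle, the left-hand side of \eqref{equ:identity} is $\gtrsim|z|^2$.
Testing the equation for $p$ with $\e^hb\phi$ and integrating by parts, we see that the right-hand side of \eqref{equ:identity} equals
\[
	\int\phi\,\Big[q\e^hb-a\nabla p\cdot\nabla(\e^hb)-\nabla\cdot(a\e^hp\nabla b)\Big]\lesssim|z|\,\|\phi\|_{L^2}.
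\]
Thus, $\|\phi\|_{L^2}\gtrsim|z|$, while $\|\nabla\phi\|_{L^2}\lesssim|z|$ by \eqref{equ:energy}.
The interpolation inequality $\|\phi\|_{L^2}^{1+\gamma}\leq\|\mc L^{-\gamma/2}\phi\|_{L^2}\|\nabla\phi\|_{L^2}^\gamma$ yields
\[
	\|F(u+h)-F(u)\|\gtrsim|z| .
\]

Finally, write $u=u'+\sum_iz_iv_i$ under $\mu$, where $z\sim N(0,I_s)$ is independent of the Gaussian element $u'$.
For $t=(u',l)$ with $l\in\mathbb Z^s$, let $\eta_t$ be the image of Lebesgue measure on $l+[0,1]^s$ under $z\mapsto u'+\sum_iz_iv_i$.
We have shown \eqref{equ:bilip} for this map with $L\leq C\exp(C\|u'\|_{C^1}+C|l|)$.
Let $b_l$ be the maximum of the standard normal density on the cube, and set $\Lambda\coloneqq\mathrm{Law}(u')\otimes\sum_lb_l\delta_l$.
Then $\mu\leq\int\eta_t\,\Lambda(\d t)$.
The integral $\int M_t^3\,\d\Lambda$ is finite by Fernique's theorem, which bounds the exponential moments of $\|u'\|_{C^1}$ in terms of its mean, and this mean is at most $\int\|u\|_{C^1}\,\d\mu$.
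All constants are uniform in the stated sense, and Remark \ref{rem:dof} completes the proof.
\end{proof}

Sufficiently smooth Mat\'ern priors satisfy the hypothesis for every $s\in\bbN$, with the $v_i$ proportional to eigenfunctions of the Laplacian and with constants that are locally uniform in the hyperparameters.
For two such priors, mutually singular or not, Theorem \ref{theo:wass} bounds the averaged posterior error by $C\,\W_4\log(\e/\W_4)$ for all noise kernels at once.
By \eqref{equ:subpoly}, for Gaussian noise the second prior may be arbitrary, and the error is then at most $C_\alpha\sigma^{-\alpha}\,\W_4(\mu,\wt\mu)$ for every $\alpha>0$.

\end{document}
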